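# Calibrating Any Degradation Test from a Small Reference Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor of a deployed reinforcement learning agent must detect deterioration quickly and almost never raise a false alarm. Its threshold is usually tuned by resampling reference episodes. Without distributional assumptions, such tuning requires a reference dataset longer than the time between false alarms.

We show that resampling the monitored episodes as well removes this obstacle, for every statistic. Suppose that a test on $m\ge\varepsilon\ln(1/a)$ episodes, with an oracle threshold, has a small false alarm probability $a$ and a miss probability of at most $a^{\varepsilon}$. We turn it into a distribution-free test of level $a$, with power close to one, that uses $\lceil(1+\varepsilon)m\rceil$ monitored episodes and $O_\varepsilon(m)$ reference episodes. Neither condition can be dropped. For a fixed degradation, the required reference dataset shrinks from linear to logarithmic in the time between false alarms.

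The result follows from a new resampling inequality for arbitrary functions, whose two exponents are sharp. We also prove an assumption-free guarantee for Efron's bootstrap. When it compares two large samples of equal size at nominal level $\alpha$, its true level is at most $(2\alpha)^{1/(e-1)}$ for every statistic, and this exponent is optimal.

## 1 Introduction

An agent trained by reinforcement learning (RL) may perform worse after deployment because its environment has changed. Greenberg & Mannor (2021) proposed to detect this from the rewards alone. They treat episodes as independent and allow arbitrary dependence within each episode.

In **offline settings**, a batch of new episodes is compared once with $N$ reference episodes. In **online settings**, the comparison is repeated indefinitely, so each test needs a very small false alarm probability.

Their online calibration mechanism, BFAR, takes the statistic as an input and tunes its threshold on resampled reference episodes. This generality matters. Their most robust statistic combines several nonlinear tests, and others may be learned from data. BFAR was validated experimentally on runs much shorter than the reference dataset. In deployment the run is usually much longer, so calibration must control events that the reference data may never have shown.

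The usual tools do not settle this problem. Bootstrap limit theorems restrict the statistic. A conformal threshold for a statistic of $m$ episodes stops at level about $m/N$. Permutation tests reach smaller levels, but may destroy the power of the statistic. This leaves a basic question: **can every test be calibrated from a small reference dataset, without distributional assumptions and without slowing it down?**

We answer it positively, under two conditions that we show to be necessary. The procedure keeps a bootstrap threshold and adds a persistence check. It monitors slightly more than $m$ episodes, and raises an alarm only if many random selections of $m$ of them all cross the threshold. These selections overlap almost completely, and the statistic need not be smooth or stable. Nevertheless, the false alarm probability decays as an explicit power of the number of selections.

Sections 2 and 3 give the framework. Section 4 treats individual tests and Efron's bootstrap, and Section 5 treats sequential tests. Section 6 gives lower bounds and Section 7 discusses earlier work. Complete proofs are in Appendix A.

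The main contributions are the sharp bound of Theorem 4.1 and its consequences, Theorems 4.3 and 5.1. To our knowledge, these are the first results that make an arbitrary test distribution-free at exponentially small levels with no first-order loss in the number of monitored samples.

## 2 Preliminaries

**Episodes:** An episode is a random element of a measurable space $\mathcal X$, for example a vector of $T$ rewards. Different episodes are independent. Their law is $P$ before a change and $Q$ after it. Both laws are unknown and unrestricted, and none of our constants depends on $\mathcal X$ or $T$.

**Statistics:** A statistic is any measurable function $s:\mathcal X^m\to\mathbb R$, with low values indicating degradation. It may depend on the order of the episodes. It may also be learned on separate data, on which we then condition. We say that $s$ *separates $(P,Q)$ with errors $(a,b)$* if some threshold $\kappa$ satisfies
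$$P^m(s\le\kappa)\le a,\qquad Q^m(s>\kappa)\le b.$$
This *oracle threshold* may depend on $P$ and $Q$, and is not available to us.

**Resamples:** A *resample* of a list of episodes is a uniformly random subsequence of length $m$, in the original order. Different resamples are drawn independently given the data. An unfinished episode can only come last in a resample. Mid-episode tests are therefore covered, by letting $s$ ignore the final rewards of its last argument.

## 3 Problem Setup

Both setups provide a statistic $s$ and a reference dataset $X=(X_1,\dots,X_N)\sim P^N$.

**Setup 1 (Individual test).** We observe an independent window $Y=(Y_1,\dots,Y_h)\sim Q^h$, where $m<h\le N$. A test has *level* $\alpha$ if, for every $P$, it rejects with probability at most $\alpha$ when $Q=P$. It should have high power on all the pairs that $s$ separates well.

**Setup 2 (Sequential test).** We observe an independent stream of episodes. Their law is $P$ up to an unknown time $\nu$ and $Q$ afterwards. A monitor *meets the budget $(\alpha_0,\tilde h)$* if, in the absence of a change, any $\tilde h$ consecutive episodes contain an alarm with probability at most $\alpha_0$. It should meet the budget for every $P$, and raise an alarm soon after $\nu$.

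## 4 Calibration of Individual Tests

> **Algorithm 1: Resampled Separation Test (RST)**
>
> **Input:** reference $X$; window $Y$; statistic $s$; integers $B_0,B_1\ge1$.
>
> 1. Let $\hat\kappa$ be the minimum of $s$ over $B_0$ resamples of $X$.
> 2. Let $\hat s$ be the maximum of $s$ over $B_1$ resamples of $Y$.
> 3. Reject if $\hat s<\hat\kappa$.

Each resample has marginal law $P^m$ or $Q^m$. Hence, if $s$ separates $(P,Q)$ with errors $(a,b)$, a union bound gives
$$\Pr(\text{RST does not reject})\le B_0a+B_1b. \tag{1}$$

The difficulty is to control the level. For a real number $0<\ell<h$, define
$$u=\frac N{N+h},\qquad v=\frac h{N+h},\qquad q=\frac{\ln u}{\ln(1-\ell/N)},\qquad r=\frac{\ln v}{\ln(1-\ell/h)}. \tag{2}$$
Both $q$ and $r$ decrease with $\ell$, and both equal $1$ at $\ell=Nh/(N+h)$. The parameter $\ell$ appears only in the analysis, and should be thought of as slightly larger than $m$. Let $\Lambda(x)=x\ln(e/x)$ for $0<x\le1$, and $\Lambda(x)=1$ for $x>1$.

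**Theorem 4.1 (Level of RST for an arbitrary statistic).** *Let $m\le\ell\le Nh/(N+h)$, and set*
$$\delta=e^{-(\ell-m)^2/(2\ell)},\qquad t=\max\Big\{\big(q/B_0\big)^{q},\ \big(r/B_1\big)^{r},\ (2r\delta)^{r}\Big\}.$$
*Then RST has level $\Lambda(2et)$, for every statistic $s$.*

*Proof Sketch (see full proof in Appendix A.2).* Theorem 4.2 below implies that $\Pr(\hat\kappa>\kappa)\Pr(\hat s\le\kappa)\le2et$ for every fixed $\kappa$. Passing to a data-dependent threshold costs a logarithm. ∎

For example, take $N=10^4$, $m=100$, $h=200$, $B_0=10^7$ and $B_1=2500$. With $\ell=150$, the theorem certifies level $10^{-6}$ for every statistic. With the same $N$ and $m$, no finite threshold on the mean reward can certify level $3\cdot10^{-3}$ (Proposition 6.1).

To state the underlying inequality, add a blank symbol $\circ$ to $\mathcal X$. *Thinning at rate $\rho$* keeps each entry of a list independently with probability $\rho$, and replaces the other entries by blanks. We write $E^*$ for expectation over the thinning alone.

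**Theorem 4.2 (Thinning inequality).** *Let $0<\ell\le Nh/(N+h)$. Let $X\sim P^N$, and let $W$ have $N$ i.i.d. entries with law $\frac hNP+(1-\frac hN)\delta_\circ$. Obtain $X^*$ by thinning $X$ at rate $\ell/N$, and $W^*$ by thinning $W$ at rate $\ell/h$. Then every measurable $\phi:(\mathcal X\cup\{\circ\})^N\to(0,\infty)$ that is bounded away from $0$ and $\infty$ satisfies*
$$E\Big[\big(E^*\phi(X^*)^{1/q}\big)^{-q}\Big]\cdot E\Big[\big(E^*\phi(W^*)^{-1/r}\big)^{-r}\Big]\le1. \tag{3}$$

*Proof Sketch (see full proof in Appendix A.1).* For one coordinate, (3) reduces to a scalar inequality. The exponents (2) make it an equality at $1$, and in the limits at $0$ and $\infty$. Two opposite applications of Minkowski's inequality extend it to any number of coordinates. ∎

Informally, an event cannot be nearly absent from the resamples of one dataset and nearly certain in the resamples of another, unless one of the datasets is atypical. The exponents quantify this exactly.

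**Proposition 4.1 (Sharpness of both exponents).** *Fix $B_0$ and $B_1$, and let $m\to\infty$ with $N/m$ and $h/m$ fixed. Evaluate (2) at $\ell=m$. The worst-case false alarm probability of RST, over $s$ and $P$, has lower limit at least*
$$\tfrac12\max\{u(2B_0)^{-q},\ v(2B_1)^{-r}\}.$$

*Proof Sketch (see full proof in Appendix A.3).* Take $s$ to be the largest or the smallest episode return. ∎

If $m<Nh/(N+h)$, Theorem 4.1 with $\ell=m+m^{2/3}$ matches this bound up to a logarithm and a constant depending on the two ratios. If $m>Nh/(N+h)$, both exponents are below $1$. So the relation $1/m=1/N+1/h$, familiar from the two-sample $z$-test, marks the largest resample size at which the nominal tail exponent holds for all statistics.

We can now compare RST with the oracle.

**Theorem 4.3 (Calibration with no first-order loss).** *For every $\varepsilon\in(0,1]$ there exist an integer $C$ and $a_0>0$ with the following property. Let $0<a\le a_0$ and $m\ge\varepsilon\ln(1/a)$. Run RST with*
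$$N=Cm,\qquad h=\lceil(1+\varepsilon)m\rceil,\qquad B_0=\lceil a^{-1+\varepsilon/10}\rceil,\qquad B_1=\lceil a^{-\varepsilon/10}\rceil.$$
*Then, for every statistic $s$:*

1. *RST has level $a^{1+\varepsilon/10}$.*
2. *RST has power at least $1-4a^{\varepsilon/10}$ on every pair that $s$ separates with errors $(a,a^\varepsilon)$.*

*Proof Sketch (see full proof in Appendix A.4).* The extra $\varepsilon m$ episodes make $q$ larger than $1$. A large constant $C$ makes $r$ as large as needed. Then apply Theorem 4.1 and (1). ∎

Consider, for example, the uniform degradation test (UDT) of Greenberg and Mannor, for Gaussian episodes with known covariance and a degradation of Mahalanobis size $\Delta$. Even with known laws, power $1/2$ at level $a$ requires $(2-o(1))\ln(1/a)/\Delta^2$ episodes. UDT has errors $(a,a^\varepsilon)$ once $m\ge2(1+\sqrt\varepsilon)^2\ln(1/a)/\Delta^2$. Taking $\varepsilon$ small, RST approaches the optimal Gaussian sample size, while its level holds for every law. Theorem 4.3 applies in the same way to their partial and mixed tests.

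In offline comparisons of agents, it is common to use Efron's bootstrap instead (Colas et al., 2019). Let $X$ and $Y$ contain $n$ episodes each, and let $s:\mathcal X^n\to\mathbb R$. Let $J,J'$ be independent uniform elements of $\{1,\dots,n\}^n$, and write $X_J=(X_{J_1},\dots,X_{J_n})$. The percentile bootstrap $p$-value is
$$p(X,Y)=\Pr\nolimits_{J,J'}\big(s(Y_{J'})\ge s(X_J)\big).$$
Each bootstrap sample contains about $63\%$ of the episodes, which exceeds the limit of one half found above for $N=h$. Its failure is nevertheless bounded.

**Theorem 4.4 (Efron's bootstrap for an arbitrary statistic).** *Let $Q=P$. For all $n,s,P$, all $\alpha\in(0,1)$ and all $\rho\in(1-1/e,1)$,*
$$\Pr(p\le\alpha)\le\Big(2\alpha+2e^{-n(\rho-1+1/e)^2}\Big)^{(1-\rho)/\rho}.$$
*Moreover, with $\Phi$ the standard normal distribution function,*
$$\Phi\Big(\frac{\Phi^{-1}(\alpha)}{\sqrt{e-1}}\Big)\ \le\ \limsup_{n\to\infty}\ \sup_{s,P}\ \Pr(p\le\alpha)\ \le\ (2\alpha)^{1/(e-1)}.$$
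*Both bounds are $\alpha^{1/(e-1)+o(1)}$ as $\alpha\to0$.*

*Proof Sketch (see full proof in Appendix A.5).* Exchange a random fraction $\rho$ of the episodes between $X$ and $Y$. This reverses every comparison made within the exchanged part, so the two datasets rarely both have small $p$-values. Reverse hypercontractivity bounds the probability of the same event from below. ∎

In particular, for large $n$, a bootstrap $p$-value of at most $0.0029$ is significant at level $5\%$, whatever the statistic.

## 5 False Alarm Rate Control in Sequential Tests

Our benchmark for Setup 2 is an *oracle monitor*. After each episode, it raises an alarm if $s\le\kappa$ on the last $m$ episodes, where $\kappa$ is chosen with knowledge of $P$ and $Q$. Several statistics, lookback horizons and test-points within the last episode can be combined into one $s$, by taking a minimum.

> **Algorithm 2: Sequential RST**
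>
> **Input:** reference dataset; statistic $s$; budget $(\alpha_0,\tilde h)$; accuracy $\varepsilon$.
>
> 1. Set $a=2m\alpha_0/\tilde h$ and $d=\lceil\varepsilon m\rceil$. Take $N,h,B_0,B_1$ from Theorem 4.3.
> 2. Compute $\hat\kappa$ once, before deployment.
> 3. After episodes $h,h+d,h+2d,\dots$, compute $\hat s$ from the last $h$ episodes. Raise an alarm if $\hat s<\hat\kappa$.

**Theorem 5.1 (Oracle delay with a distribution-free budget).** *For every $\varepsilon\in(0,1]$ there exists $a_1>0$ with the following property. Assume that $\alpha_0\le1/2$, $a\le a_1$ and $\varepsilon\ln(1/a)\le m\le\tilde h$. Then, for every statistic $s$:*

1. *Algorithm 2 meets the budget for every $P$. With probability at least $1-4a^{\varepsilon/10}/\varepsilon$, it also meets the budget conditionally on $\hat\kappa$.*
2. *Suppose that an oracle monitor meets the budget under $P$ and satisfies $Q^m(s>\kappa)\le a^\varepsilon$. Then, for every $\nu$, Algorithm 2 raises an alarm within the $(1+3\varepsilon)m$ episodes following the change, with probability at least $1-4a^{\varepsilon/10}$.*

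*Proof Sketch (see full proof in Appendix A.4).* The oracle examines at least $\tilde h/m$ disjoint windows per run, which forces $P^m(s\le\kappa)\le a$. Algorithm 2 makes only a constant factor more tests than this. The slack in Theorem 4.3 absorbs that factor. ∎

For a fixed degradation and a statistic with exponentially decaying errors, the oracle needs $m=O(\log(\tilde h/\alpha_0))$. Thus **logarithmically many reference episodes suffice**.

## 6 Lower Bounds

First, tuning a threshold alone cannot give such a guarantee.

**Proposition 6.1 (Limit of threshold tuning).** *Let $s$ be the mean reward, or the UDT statistic with fixed weights. Suppose that an alarm is raised whenever $s$, evaluated on a window of complete episodes, falls below a finite threshold computed from the reference dataset. If the tested windows together cover $n$ episodes, then the supremum over $P$ of the false alarm probability is at least $n/(e(N+n))$.*

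For small $\alpha_0$, meeting the budget in this way requires $N=\Omega(\tilde h/\alpha_0)$. The next result applies to every procedure.

**Proposition 6.2 (Limits of any calibration).** *Consider any test of level $\alpha$ in Setup 1.*

1. *If it has power at least $3/4$ on some pair, then $\alpha\ge\frac34(v/e)^h$.*
2. *For every $b\in(0,1)$, there is a pair that $s=\min$ separates with errors $(0,b)$, on which power $3/4$ requires $\alpha\ge\frac14(vb^{1/m})^{1+(h/m)\ln(1/b)}$.*
3. *For every $a\in(0,1)$, there is a pair that $s=\max$ separates with errors $(a,0)$, on which power $3/4$ requires $\alpha\ge\frac14(ua^{1/m})^{1+(N/m)\ln(1/a)}$.*

*Proof Sketch (see full proofs of both propositions in Appendix A.6).* Compare the alternative with the null law $uP+vQ$. Under this null, all the unusual episodes may fall on the same side by chance. ∎

Part 1 shows that $m=\Omega(\ln(1/a))$ is necessary for level $a$ when $N,h=O(m)$.

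As $m\to\infty$ with fixed ratios, the bounds in parts 2 and 3 become $\frac v4b^{\bar r}$ and $\frac u4a^{\bar q}$, where
$$\bar r=\frac hm\ln\Big(1+\frac Nh\Big),\qquad \bar q=\frac Nm\ln\Big(1+\frac hN\Big).$$
So the oracle's miss probability must be polynomially small in $a$, as Theorem 4.3 assumes. The constant $C$ in that theorem must also satisfy $2\ln(1+C)\ge1/\varepsilon$.

In the same limit, suppose that $h>2m$. RST with $B_0=\lfloor1/(8a)\rfloor$ and $B_1=\lfloor1/(8b)\rfloor$ has power at least $3/4$. Its level is $\max\{a^q,b^r\}$, up to constants and a logarithm. The ratios $q/\bar q$ and $r/\bar r$ equal $-x/\ln(1-x)$ at $x=m/N$ and $x=m/h$, respectively. Hence RST attains at least $72\%$ of the best exponent of any calibration method, and this fraction tends to $100\%$ as $h/m$ grows.

## 7 Related Work

**Resampling-based calibration of monitors** is used by Greenberg & Mannor (2021), by Gandy & Kvaløy (2013) for control charts, and by Moen et al. (2026) for online changepoint detectors. Efron's (1979) bootstrap can be inconsistent (Bickel & Freedman, 1981). Subsampling is asymptotically valid more generally (Politis & Romano, 1994; Romano & Shaikh, 2012). That theory takes $m/N\to0$ and relates the laws of the statistic at different sample sizes. Finite-sample constructions rely on symmetry (Hartigan, 1969) or on disjoint blocks (Kuchibhotla et al., 2024). In Theorem 4.3, the window generally cannot hold even two disjoint blocks.

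**Permutation tests** are exactly valid under $Q=P$ for every statistic. Their behavior under alternatives is known for structured classes, such as asymptotically linear statistics (Chung & Romano, 2013) and suprema of empirical processes (Maillard & Saumard, 2026). Permuting $s$ need not preserve its power. For example, $s=\min$ separates $\delta_0$ from $\delta_{-1}$ without error. Yet when $N=Cm$, almost every permuted window contains a $-1$, and the permutation $p$-value tends to $1$. Our results give validity and preservation of power together, for all statistics.

**Distribution-free change detection** was developed through conformal martingales (Vovk, 2021). Bhattacharyya & Ramdas (2026) attain the first-order optimal delay for every pair with positive finite Kullback–Leibler divergence. Their detectors are purpose-built from scores of single observations, and their optimality is asymptotic. Our guarantee is relative to a supplied statistic of the whole window, and is uniform over statistics, pairs and dimensions.

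**The proofs** build on several known ideas. Tensorization by Minkowski's inequality is the standard route to hypercontractivity and its reverse form (Borell, 1982; Mossel et al., 2006). The product form of (3) resembles Maurey's (1991) property $(\tau)$ and Talagrand's (1995) control by several points. For $q=r=1$, the scalar inequality corresponds to the two-sample likelihood ratio against the pooled law (Turner et al., 2024). Agreement across subsamples is used as a stability certificate by Smith & Thakurta (2013). The reversal of comparisons in Theorem 4.4 adapts the tournament argument of Barber et al. (2021). Proposition 6.1 is a contamination argument in the manner of Bahadur & Savage (1956).

## 8 Summary

Resampling both the reference data and the monitored window gives a finite-sample false alarm guarantee for every statistic, with sharp exponents. As a result, an oracle-tuned monitor can be made distribution-free at almost the same delay, using a reference dataset proportional to that delay. Efron's two-sample bootstrap satisfies a weaker universal guarantee, with exact exponent $1/(e-1)$.

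The results assume independent episodes, the null hypothesis $Q=P$, and a statistic chosen independently of the calibration data. The constant $C$ is exponential in a power of $1/\varepsilon$, so practical designs should use Theorem 4.1 directly. The offline step evaluates the statistic almost $1/a$ times. It remains open whether another procedure attains the exponents $(\bar q,\bar r)$ for bounded $h/m$.

## Appendix A: Supplementary Calculations

We use the following published facts.

- **(F1)** If $K$ is binomial with mean $\lambda$, then $\Pr(K\le\lceil\lambda\rceil)\ge1/2$ (Kaas & Buhrman, 1980). Also, $\Pr(K\le\lambda-x)\le e^{-x^2/(2\lambda)}$ for $x\ge0$ (Chernoff's bound).
- **(F2)** Let $D$ be a function of $k$ independent variables, each of which can change it by at most $1$. Then $\Pr(D\le ED-x)\le e^{-2x^2/k}$ for $x\ge0$ (McDiarmid, 1989).
- **(F3)** Let $(\omega_i,\omega_i')_{i\le n}$ be independent pairs of uniform signs with correlation $\eta\in[0,1)$. If $S,S'\subseteq\{\pm1\}^n$ both have uniform measure $\sigma$, then $\Pr(\omega\in S,\omega'\in S')\ge\sigma^{2/(1-\eta)}$ (Mossel et al., 2006, Corollary 3.5).
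- **(F4)** Suppose that $n^{-1}\sum_{i\le n}(x_i-\bar x)^2\to1$, $n^{-1}\max_i(x_i-\bar x)^2\to0$ and $k/n\to\rho\in(0,1)$. The mean $\bar x_k$ of a uniformly random $k$-subset satisfies $\sqrt n(\bar x_k-\bar x)\Rightarrow\mathcal N(0,(1-\rho)/\rho)$ (Hájek, 1960).

### A.1 The thinning inequality

Write $\rho_0=\ell/N$ and $\rho_1=\ell/h$. By (2),
$$1-\rho_0=u^{1/q},\qquad 1-\rho_1=v^{1/r},\qquad u\rho_0=v\rho_1. \tag{4}$$
Since $\ell\le Nh/(N+h)$, either $q=r=1$ or both exceed $1$.

**Lemma 1 (Scalar inequality).** *For every $x>0$,*
$$u\,(1-\rho_0+\rho_0x^{1/q})^{-q}+v\,(1-\rho_1+\rho_1x^{-1/r})^{-r}\le1.$$

*Proof.* Denote the two terms by $U$ and $V$. By (4),
$$U=\big(1+(u^{-1/q}-1)x^{1/q}\big)^{-q},\qquad V=\big(1+(v^{-1/r}-1)x^{-1/r}\big)^{-r},$$
so both lie in $(0,1)$. The function $\psi_q(z)=q\ln(z^{-1/q}-1)$ is strictly decreasing on $(0,1)$, and
$$\psi_q(U)=\psi_q(u)+\ln x,\qquad \psi_r(V)=\psi_r(v)-\ln x.$$
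Let $\Psi(z)=\psi_q(z)+\psi_r(1-z)$. It suffices to show that $\Psi$ is maximized at $u$. Indeed, in that case
$$\psi_r(1-U)\le\Psi(u)-\psi_q(U)=\psi_r(V),$$
which gives $V\le1-U$.

We have $\psi_q'=-1/g_q$, where $g_q(z)=z(1-z^{1/q})$. Thus $\Psi'$ has the sign of $G(z)=g_q(z)-g_r(1-z)$. If $q=r=1$, then $G\equiv0$ and $\Psi$ is constant. Otherwise, on $(0,1)$,
$$G'''(z)=\tfrac1q\big(1-\tfrac1{q^2}\big)z^{1/q-2}+\tfrac1r\big(1-\tfrac1{r^2}\big)(1-z)^{1/r-2}>0.$$
The function $G$ is continuous on $[0,1]$, with $G(0)=G(1)=0$ and $G(u)=u\rho_0-v\rho_1=0$. By repeated application of Rolle's theorem, for each $z\in(0,1)$ there is $\xi\in(0,1)$ such that
$$G(z)=\tfrac16G'''(\xi)\,z(z-u)(z-1).$$
Hence $\Psi$ increases on $(0,u)$ and decreases on $(u,1)$. ∎

**Proof of Theorem 4.2.** For $p\ne0$, write $M_p^Zg=(E_Zg^p)^{1/p}$ for the power mean over a random variable $Z$. For independent $Z,Z'$ and $p<0<p'$, we have Minkowski's inequality
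$$M_{p'}^{Z'}M_p^Zg\le M_p^ZM_{p'}^{Z'}g. \tag{5}$$
It follows by applying Jensen's inequality to $g^{p'}$ and the concave functional $M^Z_{p/p'}$.

Keep $q$, $r$, the thinning rates and the laws of single entries fixed, and let the number $n$ of coordinates vary. Let $\omega$ denote the thinning coins. Define
$$L_n\phi=M_{-1}^XM_{1/q}^\omega\,\phi(X^*),\qquad R_n\phi=M_1^WM_{-1/r}^\omega\,\phi(W^*).$$
Both functionals are monotone and homogeneous of degree one. We prove by induction that $R_n\le L_n$. The case $n=N$ is (3).

For $n=1$, normalize $\phi(\circ)=1$. With $Z\sim P$, put
$$A=E\big(1-\rho_0+\rho_0\phi(Z)^{1/q}\big)^{-q},\qquad A'=E\big(1-\rho_1+\rho_1\phi(Z)^{-1/r}\big)^{-r}.$$
Lemma 1 gives $uA+vA'\le1$, that is, $A+\frac hNA'\le1+\frac hN$. Therefore
$$R_1\phi=1-\tfrac hN+\tfrac hNA'\le2-A\le1/A=L_1\phi.$$

For $n>1$, let a prime denote coordinates $2,\dots,n$. Exchanging the two middle means by (5) gives
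$$R_n\phi=M_1^{W_1}M_1^{W'}M_{-1/r}^{\omega_1}M_{-1/r}^{\omega'}\phi\ \le\ R_1\big[z\mapsto R_{n-1}\phi(z,\cdot)\big],$$
$$L_n\phi=M_{-1}^{X_1}M_{-1}^{X'}M_{1/q}^{\omega_1}M_{1/q}^{\omega'}\phi\ \ge\ L_1\big[z\mapsto L_{n-1}\phi(z,\cdot)\big].$$
The induction hypothesis, monotonicity and the case $n=1$ now give $R_n\phi\le L_n\phi$. ∎

### A.2 The level of RST

**Proof of Theorem 4.1.** Let $Q=P$, and fix $\kappa\in\mathbb R$. For a list $z$, let $f(z)$ be the fraction of the length-$m$ subsequences of its non-blank entries on which $s\le\kappa$. Set $f(z)=0$ if there are fewer than $m$ such entries. Then
$$\Pr(\hat\kappa>\kappa)=E\big[(1-f(X))^{B_0}\big],\qquad \Pr(\hat s\le\kappa)=E\big[f(Y)^{B_1}\big].$$

We apply (3) to $\phi=\big(f+(1-f)t^{1/q}\big)^q$. This is the power mean of order $1/q$ of the numbers $1$ and $t$, with weights $f$ and $1-f$. It is at least their power mean of order $-1/r$. Hence
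$$\phi^{1/q}\le t^{1/q}+f,\qquad \phi^{-1/r}\le1+t^{-1/r}(1-f). \tag{6}$$
The definition of $t$ gives
$$qt^{-1/q}\le B_0,\qquad rt^{-1/r}\le B_1,\qquad 2\delta rt^{-1/r}\le1. \tag{7}$$

*The reference factor.* Given $X$ and the number of entries that survive thinning, the survivors form a uniformly random subsequence of $X$. So $E^*f(X^*)\le f(X)$. By (6), (7) and $1+x\le e^x$,
$$\big(E^*\phi(X^*)^{1/q}\big)^{-q}\ge t^{-1}\big(1+t^{-1/q}f(X)\big)^{-q}\ge t^{-1}e^{-B_0f(X)}\ge t^{-1}(1-f(X))^{B_0}.$$
The first factor in (3) is therefore at least $t^{-1}\Pr(\hat\kappa>\kappa)$.

*The window factor.* Let $K$ and $K^*$ count the non-blank entries of $W$ and $W^*$. They are binomial with means $h$ and $\ell$. By (F1), $\Pr(K\le h)\ge1/2$ and $\Pr(K^*<m\mid K\le h)\le2\delta$.

Conditionally on $K\le h$, we can generate $W$ from $Y$. First draw its pattern of blanks, independently of $Y$. Then fill the other positions with a uniformly random length-$K$ subsequence of $Y$. This gives the correct conditional law, because the entries of $Y$ are i.i.d. with law $P$.

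In this construction, given $Y$ and $K^*$, the non-blank entries of $W^*$ form a uniformly random subsequence of $Y$. Consequently
$$E[\,1-f(W^*)\mid Y,\,K\le h\,]\le1-f(Y)+2\delta.$$
Now apply Jensen's inequality to $x\mapsto x^{-r}$ conditionally on $Y$, and use (6) and (7). The second factor in (3) is at least
$$\tfrac12E\Big[\big(1+t^{-1/r}(1-f(Y)+2\delta)\big)^{-r}\Big]\ge\tfrac1{2e}E\,e^{-B_1(1-f(Y))}\ge\tfrac1{2e}\Pr(\hat s\le\kappa).$$

*The random threshold.* Combining the two bounds with (3), we get
$$\Pr(\hat\kappa>\kappa)\,H(\kappa)\le2et\qquad\text{for all }\kappa,$$
where $H$ is the distribution function of $\hat s$. The variables $\hat s$ and $\hat\kappa$ are independent, and $H(\hat s)$ is stochastically at least as large as a uniform variable. Hence
$$\Pr(\hat s<\hat\kappa)\le E\min\{1,\,2et/H(\hat s)\}\le\int_0^1\min\{1,\,2et/x\}\,dx=\Lambda(2et).\qquad∎$$

### A.3 Sharpness

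**Proof of Proposition 4.1.** Let $P$ be a continuous law on $\mathbb R$, and take $s=\min$. Set
$$j=\Big\lceil\frac{\ln(2B_1)}{-\ln(1-m/h)}\Big\rceil.$$
The probability that the $j$ smallest of the $N+h$ values all lie in $Y$ tends to $v^j\ge v(2B_1)^{-r}$.

On this event, a resample of $Y$ omits all $j$ values with probability at most $(1-m/h)^j\le1/(2B_1)$. So, with conditional probability at least $1/2$, each of the $B_1$ resamples contains one of them. Then $\hat s$ is below every reference value, and RST rejects.

For the other bound, take $s=\max$. Repeat the argument with the largest values lying in $X$, and with $(N,B_0,u,q)$ in place of $(h,B_1,v,r)$. ∎

### A.4 Comparison with the oracle

**Proof of Theorem 4.3.** Take $\ell=(1+\varepsilon/3)m$. Since $(1+\varepsilon)m\le h\le2m$, we have
$$1+\varepsilon/2\le h/\ell\le2,\qquad \varepsilon/3\le1-\ell/h\le1/2.$$
Using $x/(1+x)\le\ln(1+x)\le x$ for $x>-1$, we obtain, for $C>2$,
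$$\Big(1+\frac\varepsilon2\Big)\frac{C-2}{C+2}\le\frac h\ell\cdot\frac{N-\ell}{N+h}\le q\le2,\qquad \frac{\ln(C/2)}{\ln(3/\varepsilon)}\le r\le\log_2(1+C).$$
Choose $C=C(\varepsilon)$ large enough that $q\ge1+\varepsilon/3$ and $r\ge48/\varepsilon^3$. Since $q>1$, we have $\ell<Nh/(N+h)$, and Theorem 4.1 applies.

Also $\delta\le e^{-\varepsilon^2m/24}\le a^{\varepsilon^3/24}$. The three terms that define $t$ therefore satisfy
$$(q/B_0)^q\le4a^{(1-\varepsilon/10)(1+\varepsilon/3)}\le4a^{1+\varepsilon/5},\qquad (r/B_1)^r\le r^ra^2,\qquad (2r\delta)^r\le(2r)^ra^2.$$
The exponent $r$ is bounded in terms of $\varepsilon$, so $t=O_\varepsilon(a^{1+\varepsilon/5})$. Thus $\Lambda(2et)\le a^{1+\varepsilon/10}$ once $a\le a_0(\varepsilon)$, which proves part 1.

For part 2, (1) bounds the miss probability by
$$B_0a+B_1a^\varepsilon\le2a^{\varepsilon/10}+2a^{9\varepsilon/10}\le4a^{\varepsilon/10}.\qquad∎$$

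**Proof of Theorem 5.1.** Choose $a_1\le a_0$ such that $4a_1^{\varepsilon/10}\le\varepsilon$ and $\varepsilon^2\ln(1/a_1)\ge1$. In particular, $\varepsilon m\ge1$.

*Part 1.* The number of tests in any $\tilde h$ consecutive episodes is at most
$$\lceil\tilde h/d\rceil\le\frac{2\tilde h}{\varepsilon m}=\frac{4\alpha_0}{\varepsilon a}.$$
Each test has level $a^{1+\varepsilon/10}$, so a union bound gives the budget.

In the absence of a change, all the tests have the same rejection probability conditionally on $\hat\kappa$. By Markov's inequality, it exceeds $\varepsilon a/4$ with probability at most $4a^{\varepsilon/10}/\varepsilon$. Outside this event, the same union bound gives the budget conditionally.

*Part 2.* Let $a'=P^m(s\le\kappa)$. Among $\tilde h$ consecutive oracle tests, $\lceil\tilde h/m\rceil$ use disjoint windows. Therefore
$$1-\alpha_0\le(1-a')^{\tilde h/m}\le e^{-a'\tilde h/m}.$$
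Since $\alpha_0\le1/2$, this gives $a'\le2m\alpha_0/\tilde h=a$. So $s$ separates $(P,Q)$ with errors $(a,a^\varepsilon)$.

Algorithm 2 makes a test at some time in $[\nu+h,\ \nu+h+d-1]$. The window of this test has law $Q^h$, so part 2 of Theorem 4.3 applies to it. Finally, $h+d-1\le(1+2\varepsilon)m+1\le(1+3\varepsilon)m$. ∎

### A.5 Efron's bootstrap

**Proof of Theorem 4.4.** Let $I\subseteq\{1,\dots,n\}$ contain each index independently with probability $\rho$, independently of $X,Y,J,J'$. Obtain $(X',Y')$ by exchanging $X_i$ and $Y_i$ for all $i\in I$. Conditionally on $(I,J,J')$, each of $(X,Y)$ and $(X',Y')$ has law $P^{2n}$. Define
$$\mathcal E=\{p(X,Y)\le\alpha\},\qquad \mathcal E'=\{p(X',Y')\le\alpha\},\qquad \pi=\Pr(\mathcal E).$$
We bound $\Pr(\mathcal E\cap\mathcal E')$ from both sides.

*From above.* Let $\mathcal G$ be the event that each of $J$ and $J'$ has at most $|I|$ distinct entries. On $\mathcal G$, choose permutations $\sigma,\tau$ of $\{1,\dots,n\}$, depending only on $(I,J,J')$, such that all the entries of $\sigma J$ and $\tau J'$ lie in $I$. Put
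$$\xi=s(X_{\sigma J})=s(Y'_{\sigma J}),\qquad \zeta=s(Y_{\tau J'})=s(X'_{\tau J'}).$$
Permuting $X$ and $Y$ separately preserves both their joint law and the value of $p$. Conditioning on $(I,J,J')$ therefore gives
$$\Pr(\mathcal E,\mathcal G,\zeta\ge\xi)=\Pr\big(\mathcal E,\mathcal G,\,s(Y_{J'})\ge s(X_J)\big)\le E[\mathbf 1_{\mathcal E}\,p(X,Y)]\le\alpha\pi.$$
The same argument for $(X',Y')$, with $J$ and $J'$ interchanged, gives $\Pr(\mathcal E',\mathcal G,\xi\ge\zeta)\le\alpha\pi$. One of the two comparisons always holds, and $\mathcal G$ is independent of $\mathcal E$. Hence
$$\Pr(\mathcal E\cap\mathcal E')\le\big(2\alpha+\Pr(\mathcal G^c)\big)\pi. \tag{8}$$

Let $D$ be $|I|$ minus the number of distinct entries of $J$, and let $\theta=\rho-1+1/e$. Then
$$ED=n\rho-n+n(1-1/n)^n\ge n\theta-1.$$
By (F2) with $2n$ variables, $\Pr(D\le-1)\le e^{-n\theta^2}$. The same holds for $J'$, so $\Pr(\mathcal G^c)\le2e^{-n\theta^2}$.

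*From below.* Generate the data from $2n$ i.i.d. episodes $Z_i^{\pm}$ and independent uniform signs $\omega_i$, by setting $X_i=Z_i^{\omega_i}$ and $Y_i=Z_i^{-\omega_i}$. Let $\omega'$ be $\omega$ with the signs in $I$ reversed.

Given $Z$, there is a set $S\subseteq\{\pm1\}^n$ such that $\mathcal E=\{\omega\in S\}$ and $\mathcal E'=\{-\omega'\in-S\}$. The signs $\omega_i$ and $-\omega_i'$ have correlation $2\rho-1$. By (F3) and Jensen's inequality,
$$\Pr(\mathcal E\cap\mathcal E')\ge E\big[\Pr(\mathcal E\mid Z)^{1/(1-\rho)}\big]\ge\pi^{1/(1-\rho)}.$$
Together with (8), this gives $\pi^{\rho/(1-\rho)}\le2\alpha+2e^{-n\theta^2}$, which is the finite-sample bound. Letting $n\to\infty$ and then $\rho\downarrow1-1/e$ gives the limiting upper bound.

*Sharpness.* Take $P=\mathcal N(0,1)$, and let $s$ be the mean of the distinct values among its arguments. Given their number $k$, the distinct entries of $J$ form a uniformly random $k$-subset, and $k/n\to1-1/e$ in probability.

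By (F4), for almost every data sequence, the conditional law of $\sqrt n\,(s(X_J)-\bar X)$ converges to $\mathcal N(0,1/(e-1))$. The same holds independently for $Y$. Since the limit is continuous, the distribution functions converge uniformly, and
$$p(X,Y)=\Phi\Big(\sqrt{e-1}\cdot\sqrt{n/2}\,(\bar Y-\bar X)\Big)+o_P(1).$$
The variable $\sqrt{n/2}\,(\bar Y-\bar X)$ is standard normal, so $\Pr(p\le\alpha)\to\Phi\big(\Phi^{-1}(\alpha)/\sqrt{e-1}\big)$. This equals $\alpha^{1/(e-1)+o(1)}$, because $\ln\Phi(-x)\sim-x^2/2$. ∎

### A.6 Lower bounds

**Proof of Proposition 6.1.** Let an episode be the zero vector with probability $1-\eta$, and $-M\mathbf 1$ with probability $\eta$, where $(1-\eta)^n=N/(N+n)$.

All the reference episodes are zero with probability $(1+n/N)^{-N/n}\ge1/e$. On this event, the law of the threshold does not depend on $M$. Independently, with probability $n/(N+n)$, some tested window contains a nonzero episode. The weights of either statistic have a positive sum over an episode, so its value on that window tends to $-\infty$ as $M\to\infty$. ∎

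**Proof of Proposition 6.2.** In each part we apply the level constraint to the null law $R=uP+vQ$.

*Part 1.* As measures, $R^{N+h}\ge u^Nv^h\,(P^N\otimes Q^h)$. Also $u^N=(1+h/N)^{-N}\ge e^{-h}$. Integrating the rejection probability gives the claim.

*Part 2.* Let $P=\delta_0$ and $Q=(1-\eta)\delta_0+\eta\delta_{-1}$, where $1-\eta=b^{1/m}$. With $\kappa=-1$, the statistic $s=\min$ has errors $(0,b)$.

Consider an outcome with an all-zero reference and $j$ nonzero episodes in the window. Since $1-v\eta\ge(1-\eta)^v$, the ratio of its probabilities under $R^{N+h}$ and $P^N\otimes Q^h$ is
$$\frac{(v\eta)^j(1-v\eta)^{N+h-j}}{\eta^j(1-\eta)^{h-j}}\ge v^j\,\frac{(1-\eta)^h}{(1-\eta)^{h-j}}=(vb^{1/m})^j.$$
Under the alternative, (F1) gives $j\le\lceil h\eta\rceil\le1+(h/m)\ln(1/b)$ with probability at least $1/2$. This event and a rejection then occur together with probability at least $1/4$. Changing measure on their intersection proves the bound.

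*Part 3.* Let $Q=\delta_0$ and $P=(1-\eta)\delta_0+\eta\delta_1$, where $1-\eta=a^{1/m}$. With $\kappa=0$, the statistic $s=\max$ has errors $(a,0)$. Repeat the proof of part 2 with the two samples interchanged. ∎
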